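# Exact Power-Law Scaling in Dimension Three: Classification of the 3-Uniform Measures in $\mathbb{R}^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every $d$, all measures in $\mathbb{R}^d$ for which every ball centered on the support has mass proportional to the cube of its radius. Each is a multiple of the volume measure on a 3-plane or on an explicit cone over finitely many parallel 2-spheres of equal radius. Up to rigid motions and a constant factor there are finitely many in each $\mathbb{R}^d$. This settles the classification problem for uniform measures in dimension three, the first dimension in which non-flat examples exist. In particular, on a three-dimensional submanifold the effects of curvature and density on the mass of balls cancel at all points and all radii only if the submanifold is flat and the density is constant.

## 1. Introduction

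Since the work of Grassberger and Procaccia (1983), many estimators of intrinsic dimension have relied on the power law

$$\mu(B(x,r))=c\,r^m . \tag{1}$$

On a submanifold this law holds in general only asymptotically as $r\to0$. Hein and Audibert (2005) computed the first correction for their kernel version of the correlation integral. It has one contribution from curvature and one from the density, and they suggested that the two compensate each other in one of their experiments. We ask when the compensation can be perfect.

A nonzero Radon measure which satisfies (1) for all $x$ in its support and all $r>0$ is called *$m$-uniform*. It is *flat* if it is a multiple of Lebesgue measure on an $m$-plane. Uniform measures are the scaling limits of distributions which obey (1) more and more accurately over a growing range of scales. They are also central to the rectifiability theorem of Preiss (1987), and their classification has been open since that paper.

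Earlier results are of two kinds. The first kind gives complete lists in low dimension or codimension. Preiss (1987) proved that $m$-uniform measures are flat for $m\le2$. For $d=m+1$, Kowalski and Preiss (1987) proved that the only non-flat support is the light cone $x_4^2=x_1^2+x_2^2+x_3^2$, multiplied by $\mathbb{R}^{m-3}$.

The second kind gives partial information in any codimension. The support is an analytic variety (Kirchheim & Preiss, 2002), it is uniformly rectifiable (Tolsa, 2015), and its singular set has dimension at most $m-3$ (Nimer, 2017). Closest to our work is Nimer (2022), who studied 3-uniform measures under the assumption that they are cones. Nimer showed that their cross-sections are finite unions of 2-spheres, classified them in $\mathbb{R}^5$, and constructed the following examples.

Call a set $Y\subset\mathbb{R}^{d-3}$ of $N$ points *distance symmetric* if its centroid is $0$ and, from each of its points, the squared distances to the points of $Y$ are $0,4,8,\dots,4(N-1)$. Then the volume measure on

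$$K_Y=\{(v,|v|\,y)\;:\;v\in\mathbb{R}^3,\ y\in Y\}$$

is 3-uniform.

We prove that there are no other 3-uniform measures. To our knowledge both parts of this statement are new: every 3-uniform cone in any codimension is of the form $K_Y$, and every 3-uniform measure is a cone. The second part is the main one. We expand the measure around its cone at infinity and show that the leading correction is a translation.

## 2. Theoretical Background

Nothing is gained by letting $c$ in (1) depend on $x$, as a non-constant density would suggest. The inclusion $B(x,r)\subset B(y,r+|x-y|)$ gives $c(x)\le c(y)$ as $r\to\infty$. We can therefore normalize.

**Assumption 1** *$\mu$ is a nonzero Radon measure on $\mathbb{R}^d$ with support $M$, and $\mu(B(x,r))=\frac{4\pi}{3}r^3$ for all $x\in M$ and $r>0$.*

No regularity of $M$ is assumed. Integration over the radius gives

$$\int e^{-s|z-y|^2}d\mu(y)=(\pi/s)^{3/2},\qquad z\in M,\ s>0. \tag{2}$$

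We need two results from the literature. The first contains the curvature term which also appears in Proposition 1 of Hein and Audibert (2005).

**Lemma 1 (Karp & Pinsky, 1989)** *Let $S\subset\mathbb{R}^d$ be a smooth surface with second fundamental form $\mathrm{II}$ at $x\in S$. Then*

$$\mathrm{area}(S\cap B(x,r))=\pi r^2\Big(1+\frac{2|\mathrm{II}|^2-|\mathrm{tr}\,\mathrm{II}|^2}{32}\,r^2+o(r^2)\Big).$$

The numerator is twice the squared norm of the trace-free part of $\mathrm{II}$.

**Theorem 1 (Preiss, 1987)** *Let $\mu$ be $m$-uniform with $0$ in its support.*

*(a) For every polynomial $p$, the function $s^{m/2}\int p(y)e^{-s|y|^2}d\mu(y)$ has, as $s\downarrow0$, an asymptotic expansion to all orders in integer powers of $s$, finitely many of them negative.*

*(b) If $m\le2$, or if the images of $\epsilon^m\mu$ under $y\mapsto\epsilon y$ converge to a flat measure as $\epsilon\downarrow 0$, then $\mu$ is flat.*

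Part (a) is Preiss's Taylor expansion of the generalized moments. See De Lellis (2008) for an exposition. From now on $\mu$ satisfies Assumption 1.

**Lemma 2** *Let $p,g$ be polynomials with $|g(y)|\le C(1+|y|)$ on $M$. For any position of the origin, $\int p\,e^{-s(|y|^2+g)}d\mu$ has an asymptotic expansion in powers $s^{l+1/2}$, $l\in\mathbb{Z}$. In particular, a nonnegative $\mu$-integrable polynomial vanishes on $M$.*

**Proof:** The form of the exponent is preserved by translations, so we may assume $0\in M$. Replace $e^{-sg}$ by its Taylor polynomial of degree $L-1$. Since $\mu$ has cubic growth, the error is $O(s^{(L-\deg p-3)/2})$. Theorem 1(a) applies to the remaining terms.

For the last statement take $g=0$. The integral tends to $\int p\,d\mu$. An expansion without a constant term has no finite limit other than zero. □

For an orthogonal splitting $\mathbb{R}^d=E\oplus E^\perp$ we write $y=(y',y'')$. We call the splitting *admissible* if $y''$ is bounded on $M$. The trivial splitting $E=\mathbb{R}^d$ is admissible.

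**Proposition 1** *For an admissible splitting, the images of $\epsilon^3\mu$ under $y\mapsto(\epsilon y',y'')$ converge vaguely as $\epsilon\downarrow0$. In coordinates $(Rx,\zeta)$ with $|x|=1$, the limit has the form $R^2dR\,d\Pi(x,\zeta)$, and $\Pi$ is invariant under $(x,\zeta)\mapsto(-x,\zeta)$.*

*Let $\sigma$ be the first marginal of $\Pi$ and $\Omega$ its support. Then $\lambda=R^2dR\,d\sigma$ satisfies Assumption 1, and $\mathrm{dist}(z/|z|,\Omega)\to0$ as $z\to\infty$ in $M$.*

**Proof:** Let $p$ and $f$ be polynomials, with $p$ homogeneous of degree $k$. The quantity

$$s^{(k+3)/2}\int p(y')f(y'')e^{-s|y'|^2}d\mu$$

is bounded as $s\downarrow0$. By Lemma 2 it converges, and its limit is zero for odd $k$.

Put $s=\epsilon^2$. The rescaled measures have uniformly cubic growth, and a finite measure with Gaussian tails is determined by its moments. So there is only one limit point, and it is symmetric. Being unique, it is homogeneous of degree three in the first variable.

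Every point of $\epsilon M$ is the center of balls of mass exactly $\frac{4\pi}3r^3$. Hence the limits of such points are precisely the points of the support of $\lambda$, and they inherit this property. □

The measure $\lambda$ is Preiss's tangent measure at infinity. It depends neither on the splitting nor on the origin. We denote its support by $K$.

For a polynomial $p$ on $E$, homogeneous of degree $k$, define numbers $T_n(p)$ by

$$\int p(y')e^{-s|y'|^2}d\mu\ \sim\sum_{\substack{n\ge0\\ n\equiv k\ (2)}}\tfrac12\,\Gamma\Big(\frac{k+3-n}{2}\Big)\,T_n(p)\,s^{(n-k-3)/2}. \tag{3}$$

The Gamma factors are finite and nonzero. Put $T_n(p)=0$ if $n-k$ is odd, and extend $T_n$ linearly to all polynomials. Then $T_0(p)=\int p\,d\sigma$.

We also have $T_n(|y|^2p)=T_n(p)$. Indeed, the integral for $|y|^2p$ is minus the derivative in $s$ of the integral for $p$, and expansions can be integrated term by term.

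Put $\gamma(k,n)=2^{k-1}\Gamma(\frac{k+3-n}2)/k!$.

**Proposition 2** *For an admissible splitting and every $q\ge1$, as $z\to\infty$ in $M$,*

$$\begin{aligned}&\sum_{n=0}^{2q}\gamma(2q-n,n)\,T_n\big(\langle z',\cdot\rangle^{2q-n}\big)-\frac{\pi^{3/2}}{q!}|z'|^{2q}\\&\qquad=\gamma(2q-2,0)\int\langle z',y\rangle^{2q-2}|z''-\zeta|^2\,d\Pi(y,\zeta)+O(|z|^{2q-3}).\end{aligned}\tag{4}$$

*If $M\subset E$, the left side is exactly zero for all $z\in M$.*

**Proof:** Write (2) as

$$\int e^{2s\langle z',y'\rangle-s|z''-y''|^2}e^{-s|y'|^2}d\mu(y)=(\pi/s)^{3/2}e^{s|z'|^2}.$$

For fixed $z$, expand the first exponential as in Lemma 2 and compare the coefficients of $s^{q-3/2}$. The term containing $\langle z',y'\rangle^k|z''-y''|^{2i}$ is $O(s^{k/2+i-3/2})$, so it contributes only if $k+2i\le2q$. Its contribution is a polynomial in $z$, homogeneous of degree $k$ in $z'$.

The terms with $i=0$ give the sum in (4). The term $i=1$, $k=2q-2$ gives the integral, by Proposition 1. All others have $i\ge1$ and $k\le2q-3$. □

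Apply (4) to $\lambda$ itself with the trivial splitting. Here $T_n=0$ for $n\geq1$, and we get $\int\langle x,y\rangle^{2q}d\sigma(y)=4\pi/(2q+1)$ for $x\in\Omega$. The odd moments vanish by symmetry, and $\sigma$ has mass $4\pi$. Thus for a unit vector $x$,

$$x\in\Omega\iff\text{the image of }\sigma\text{ under }y\mapsto\langle x,y\rangle\text{ is }2\pi\,dt\text{ on }[-1,1]. \tag{5}$$

The implication from right to left holds because $\langle x,\cdot\rangle$ then takes values arbitrarily close to $1$ on $\Omega$.

## 3. The Classification

**Theorem 2** *A measure on $\mathbb{R}^d$ satisfies Assumption 1 if and only if, after a rigid motion, it is the three-dimensional volume measure on $K_Y$ for a distance symmetric set $Y$.*

We first identify the cone $K$ and control the part of $M$ outside the span of $K$. Then we derive an equation for the first nonzero correction $T_n$ and solve it.

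### 3.1. First Step: The cone at infinity

**Proposition 3** *After a rotation, $K=K_Y$ for a distance symmetric set $Y$, and $\lambda$ is its volume measure. Conversely, the volume measure on every such cone satisfies Assumption 1.*

The reduction to finitely many spheres and the converse are due to Nimer (2022). We include their short proofs.

**Proof:** By (5), $\Omega$ is a real algebraic set, and $\sigma(B(x,r))=\pi r^2$ for $x\in\Omega$ and $r\le2$. So $\Omega$ has dimension two. Outside a set of dimension at most one, it is a smooth surface with finitely many components (Bochnak et al., 1998). The exceptional set is $\sigma$-null, so this surface is dense in $\Omega$.

By differentiation of measures, $\sigma$ is the area measure of the surface. By Lemma 1 each component is totally umbilic, hence a piece of a round 2-sphere. Being algebraic, $\Omega$ contains the whole sphere. Thus $\Omega=S_1\cup\dots\cup S_N$.

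Let $S_j$ have center $c_j$ and radius $a_j$. Let $\mathrm{pr}_j$ be the orthogonal projection onto the three-dimensional space $V_j$ parallel to $S_j$, and put $p_j(x)=|\mathrm{pr}_jx|$. Since the measure in (5) has no atoms, $p_j>0$ on $\Omega$. A linear function on a 2-sphere is uniformly distributed, so (5) says that for $x\in\Omega$

$$\sum_j\frac{a_j}{p_j(x)}\,\mathbb{1}\big\{|t-\langle x,c_j\rangle|\le a_jp_j(x)\big\}=\mathbb{1}\{|t|\le1\}\quad\text{for almost all }t. \tag{6}$$

In particular $p_j\ge a_j$ on $\Omega$. Fix $i$ and $j$.

*The function $p_j$ is constant on $S_i$.* The endpoints of the intervals in (6) are analytic in $x\in S_i$, so their order is constant on some nonempty open subset. There we have $\sum_{l\in J}a_l/p_l=1$ for a fixed index set $J$ containing $j$. By analyticity this holds on all of $S_i$.

On a great circle of $S_i$, each $p_l^2$ is a trigonometric polynomial in the angle. Continue the identity along a vertical half-line in the complex plane which avoids the zeros of these polynomials. All nonconstant terms tend to zero, so the constant terms already sum to $1$. As all terms are positive for real angles, there are no nonconstant terms.

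*We have $\mathrm{pr}_ic_j=0$.* The endpoints are now affine functions on $S_i$, with linear parts $\mathrm{pr}_ic_l$. Suppose $b=\mathrm{pr}_ic_j\ne0$. For generic $x\in S_i$, the endpoints with linear part $b$ differ from all other endpoints and from $\pm1$. At the largest of them the left side of (6) jumps and the right side does not. This is a contradiction.

It follows that $a_j\le p_j(x)=|\mathrm{pr}_j(x-c_i)|\le a_i$ on $S_i$, for all $i,j$. Hence all spheres have the same radius $a$, and all $V_j$ equal one space $V$, which is orthogonal to the centers. Equation (6) now says that $N$ intervals of length $2a^2$ tile $[-1,1]$. Thus

$$a^2=\frac1N,\qquad |c_i-c_j|^2=\frac{4\nu_{ij}}N,$$

where each row of the symmetric matrix $(\nu_{ij})$ is a permutation of $0,\dots,N-1$. Since $\Omega=-\Omega$, the set $Y=\{c_j/a\}$ has centroid $0$. It is therefore distance symmetric.

Conversely, let $Y$ be distance symmetric. Summing the squared distances from each point gives $|y|^2=N-1$ on $Y$. So the cross-section of $K_Y$ has the form just described and satisfies (6). The mass of a ball centered at $Rx$ depends only on $R$, the radius and the law in (5). Hence it is the same as in a 3-plane. □

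If $N=1$, then $\lambda$ is flat, and so is $\mu$ by Theorem 1(b). From now on $N\ge2$. Then $N$ is even, because the centers are nonzero and occur in opposite pairs.

We fix the notation

$$W=\mathrm{span}\{c_j\},\qquad \kappa_{ij}=\langle c_i,c_j\rangle,\qquad t_\nu=1-\frac{2\nu}N,\qquad I_\nu=[t_{\nu+1},t_\nu].$$

Points of $\Omega$ are written $x=(a\omega,c_i)$ and $y=(a\omega',c_j)$, with unit vectors $\omega,\omega'\in V$. Then

$$t=\langle x,y\rangle=\kappa_{ij}+u/N,\qquad u=\langle\omega,\omega'\rangle. \tag{7}$$

As $u$ runs through $[-1,1]$, $t$ runs through $I_{\nu_{ij}}$. On each $I_\nu$ we regard $u$ as an affine function of $t$. Seen from $x$, different spheres occupy different intervals. This is what will decouple our equations.

### 3.2. Second Step: The directions not spanned by the cone

Define $L_q(x,\eta)=\int\langle x,y\rangle^{2q-1}\langle\eta,y\rangle\,d\sigma(y)$.

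**Lemma 3** *There are $Q$ and $C$ such that $|\eta|\le C\max_{1\le q\le Q}|L_q(x,\eta)|$ for all $x=(a\omega,c_i)\in\Omega$ and $\eta\in\mathbb{R}\omega\oplus W$.*

**Proof:** Let $\eta=(\alpha\omega/a,\beta)$. The image of $\langle\eta,y\rangle d\sigma(y)$ under $y\mapsto t$ has density $2\pi(\alpha u+\langle\beta,c_j\rangle)$ on $I_{\nu_{ij}}$. This density is odd because $\sigma$ is symmetric. If all $L_q(x,\eta)$ vanish, the density is zero, and so $\eta=0$. Compactness of the set of pairs $(x,\eta)$ with $|\eta|=1$ gives $Q$ and $C$. □

In particular, $(L_q(x,\cdot))_{q\le Q}$ has a left inverse which is continuous in $x$.

**Lemma 4** *The splitting with $E=V\oplus W$ is admissible.*

**Proof:** Let $z''$ be the component of $z$ orthogonal to $V\oplus W$. For large $z\in M$ write

$$z/|z|=x+\eta+z''/|z|,$$

where $x$ is the nearest point of $\Omega$ and $\eta\in\mathbb{R}\omega\oplus W$. Proposition 1 gives $\eta\to0$.

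Use (4) for the trivial splitting and divide by $|z|^{2q}$. With polynomials $h_q$ coming from $T_1$, we obtain

$$L_q(x,\eta)+O(|\eta|^2)=|z|^{-1}h_q(z/|z|)+O(|z|^{-2}).$$

Lemma 3 gives first $\eta=O(|z|^{-1})$, and then

$$\eta=|z|^{-1}\eta_*(x)+O\big((1+|z''|)\,|z|^{-2}\big)$$

with a continuous function $\eta_*$. Since $|z''|^2/|z|^2=-2\langle x,\eta\rangle-|\eta|^2$, there is a continuous function $g$ on $\Omega$ with

$$|z''|^2=g(x)|z|+O(1+|z''|).$$

If $g$ were positive somewhere, Proposition 1 would give $\int|y''|^2e^{-s|y|^2}d\mu\ge cs^{-2}$ for small $s$. But this integral is $O(s^{-3/2})$ by (3) for the trivial splitting, because $T_0(|y''|^2)=0$ and the next term has $n=2$. So $g\le0$, and $z''$ is bounded. □

From now on $T_n$ and $\Pi$ refer to $E=V\oplus W$. Write $d\Pi(x,\zeta)=d\sigma(x)\,d\Pi_x(\zeta)$ and put

$$\Delta(x,y)=\iint|\zeta-\tilde\zeta|^2\,d\Pi_x(\zeta)\,d\Pi_y(\tilde\zeta).$$

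Let $\mathcal N_x=(\mathbb{R}\omega\oplus W)\cap x^\perp$ be the normal space of $K$ in $E$. For large $z\in M$, let $Rx$ be the point of $K$ nearest to $z'$. Then

$$z'=R(x+\eta),\qquad x\in\Omega,\quad\eta\in\mathcal N_x,\quad\eta\to0 . \tag{8}$$

### 3.3. Third Step: The equation for the leading correction

**Proposition 4** *Let $n\ge1$ and $T_l=0$ for $0<l<n$. Assume that $n\le2$ or that $M\subset E$. Then $\eta=O(R^{-n})$ in (8).*

*Moreover, there are a bounded measurable field $\xi(x)\in\mathcal N_x$ and a linear functional $\rho$ on the polynomial functions on $\Omega$ such that*

$$T_n(p)=\int\partial_\xi p\,d\sigma+\rho(p). \tag{9}$$

*For almost all $x\in\Omega$ and all $k\ge0$, with $t=\langle x,y\rangle$ regarded as a function of $y$,*

$$k\int t^{k-1}\langle x,\xi(y)\rangle\,d\sigma+\rho(t^k)+G_n(k)\int t^{k+n-1}\langle\xi(x),y\rangle\,d\sigma=\mathbb{1}_{n=2}\,\frac{k+1}2\int t^k\Delta(x,y)\,d\sigma, \tag{10}$$

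*where*

$$G_n(k)=\frac{\prod_{l=0}^{n-1}(k+n+1-2l)}{\prod_{l=1}^{n-1}(k+l)} .$$

**Proof:** Insert (8) into (4) and divide by $R^{2q}$. Using (5) and $\eta\perp x$, we get

$$2q\,\gamma(2q,0)L_q(x,\eta)+R^{-n}h_q(x,z'')=O\big(|\eta|^2+R^{-n}|\eta|+R^{-n-1}\big). \tag{11}$$

Here, with $k=2q-n$,

$$h_q(x,\zeta)=\gamma(k,n)\,T_n(\langle x,\cdot\rangle^k)-\mathbb{1}_{n=2}\,\gamma(k,0)\int\langle x,y\rangle^k|\zeta-\tilde\zeta|^2d\Pi(y,\tilde\zeta),$$

and $h_q=0$ if $k<0$. By Lemma 3, $\eta=O(R^{-n})$ and

$$R^n\eta=\xi_*(x,z'')+O(R^{-1})$$

for a continuous function $\xi_*$ with values in $\mathcal N_x$. Define $\xi(x)=\int\xi_*(x,\zeta)\,d\Pi_x(\zeta)$.

Define $\rho$ by (9). We have to check that it vanishes on every polynomial $p$ which vanishes on $\Omega$. Since $\xi(y)\perp y$, we have $\rho(|y|^2p)=\rho(p)$. The even and odd parts of $p$ both vanish on $\Omega$. We may therefore assume that $p$ is homogeneous of degree $k>n$. On $M$ we then have

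$$p(z')=R^{k-n}\big(\partial_{\xi_*(x,z'')}p(x)+o(1)\big).$$

Insert this into (3). By Proposition 1, $T_n(p)=\int\partial_\xi p\,d\sigma$, as required.

Finally, multiply (11) by $R^n$ and let $z\to\infty$. This gives

$$2q\,\gamma(2q,0)L_q(x,\xi_*)+h_q=0$$

on the support of $\Pi$. Average over $\zeta$ and divide by $\gamma(k,n)$. Since $2q\,\gamma(2q,0)/\gamma(k,n)=G_n(k)$, we obtain (10) for $k\equiv n \pmod 2$. For the other $k$, we have $T_n(t^k)=0$, and the last two integrals in (10) vanish by the symmetry of $\Pi$. □

### 3.4. Fourth Step: Solving the equation

We use the following observation several times. Let $J$ and $g$ be bounded functions which vanish outside $[-1,1]$. Then

$$k\int t^{k-1}J\,dt+\int t^kg\,dt=0\ \text{ for all }k\ge0\quad\Longrightarrow\quad J'=g\ \text{ as distributions on }\mathbb{R}. \tag{12}$$

Indeed, $J'-g$ has compact support and annihilates all polynomials. In particular $J$ has no jumps.

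We write $P_\ell$ for the Legendre polynomials, with $P_\ell(1)=1$. The Funk–Hecke formula for a spherical harmonic $H$ of degree $\ell$ reads

$$\int_{S^2}f(\langle\omega,\omega'\rangle)H(\omega')\,d\omega'=2\pi H(\omega)\int_{-1}^1fP_\ell\,du .$$

A displacement orthogonal to $E$ enters (10) only quadratically, through $\Delta$. We exclude it by positivity.

**Proposition 5** *If $T_1=0$, then $\Delta=0$ almost everywhere. That is, $\zeta$ is constant $\Pi$-almost everywhere.*

**Proof:** Take $n=2$, so that $G_2(k)=k+3$. Let $8\pi^2A(t)$ and $8\pi^2D(t)$ be the densities of the images of

$$\langle\xi(x),y\rangle\,d\sigma(x)d\sigma(y)\qquad\text{and}\qquad\tfrac12\Delta(x,y)\,d\sigma(x)d\sigma(y)$$

under $(x,y)\mapsto\langle x,y\rangle$. The function $D$ is even.

The computation in Lemma 3 shows that $A(t)=Ut+A_\nu$ on $I_\nu$, with a slope $U$ that does not depend on $\nu$. Since $\xi(x)\perp x$, we have $A_0=-U$.

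Let $\psi_i(\omega)$ be the mean of $\Pi_x$ at $x=(a\omega,c_i)$, and let $\psi_{i\ell}$ be its spherical harmonic component of degree $\ell$. The Funk–Hecke formula gives, on $I_\nu$,

$$D=\frac1{4\pi}\int|\zeta|^2d\Pi-\sum_{\ell\ge0}g_{\nu\ell}P_\ell(u),\qquad g_{\nu\ell}=\frac1N\sum_{i,j:\,\nu_{ij}=\nu}\langle\psi_{i\ell},\psi_{j\ell}\rangle . \tag{13}$$

The inner product is that of $L^2$ for the uniform probability on $S^2$. We have $|g_{\nu\ell}|\le g_{0\ell}$ and $\sum_\ell g_{0\ell}<\infty$, so the series converges uniformly.

Integrate (10) over $x$. By (5), the polynomial $y\mapsto\int\langle x,y\rangle^kd\sigma(x)$ is constant on $\Omega$. With $\bar\rho=\rho(1)/4\pi$ we get

$$k\int t^{k-1}A+\bar\rho\int t^k+(k+3)\int t^{k+1}A=(k+1)\int t^kD,$$

where all integrals are over $[-1,1]$. By (12), the function

$$J=(1+t^2)A-tD$$

is continuous, vanishes at $t=1$, and satisfies $J'=\bar\rho+3tA-D$. Hence $D(1)=0$, and in the interior of $I_\nu$

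$$D'=\frac{U-\bar\rho}{t}-A_\nu . \tag{14}$$

*The interval $I_0$.* Here $D=(U-\bar\rho)\log t+U(t-1)$. By Rodrigues' formula, the Legendre coefficients of $u\mapsto\log t$ of degrees $2$ and $3$ are nonzero and have opposite signs. By (13), both of the corresponding coefficients of $D$ are nonpositive. So $U=\bar\rho$, and $g_{0\ell}=0$ for $\ell\ge2$.

Put $e_\nu=g_{\nu1}$ and $d_\nu=g_{00}-g_{\nu0}$. Then $|e_\nu|\le e_0$, $d_\nu\ge0$ and $d_0=0$. Equations (13) and (14) now give

$$D=d_\nu+e_0-e_\nu u,\qquad A=N(e_\nu-e_0t)\qquad\text{on }I_\nu .$$

*The endpoints.* Continuity of $J$ at $t_\nu$, for $0<\nu<N$, means

$$N(1+t_\nu^2)(e_\nu-e_{\nu-1})+t_\nu(e_\nu+e_{\nu-1})=t_\nu(d_\nu-d_{\nu-1}). \tag{15}$$

For $h=N/2$ we have $t_h=0$, so $e_h=e_{h-1}$. Since $D$ is even, we also have $e_h=-e_{h-1}$. Thus $e_{h-1}=0$.

Suppose that $e_0>0$, and let $l$ be the first index with $e_l\le0$. Then $1\le l\le h-1$. For $1\le\nu\le l$, the numbers $w_\nu=t_\nu+1/t_\nu$ are increasing and at least $2$. Summation by parts gives

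$$\sum_{\nu=1}^lw_\nu(e_\nu-e_{\nu-1})=w_le_l-w_1e_0-\sum_{\nu=1}^{l-1}(w_{\nu+1}-w_\nu)e_\nu\le-2e_0 .$$

Divide (15) by $t_\nu$ and sum over $\nu=1,\dots,l$. We obtain $d_l\le(2l-2N)e_0<0$, a contradiction.

So all $e_\nu$ vanish. By (15), $d_\nu=0$ for $\nu<h$. Thus $D=0$ on $(0,1]$, and by evenness almost everywhere. As $\Delta\ge0$, the claim follows. □

What remains is a linear problem.

**Proposition 6** *After a suitable translation of $\mu$ by a vector in $E$, we have $T_1=0$. If $n\ge2$ and the hypotheses of Proposition 4 hold, then $T_n=0$.*

**Proof:** In all cases the right side of (10) is zero, for $n=2$ by Proposition 5. On $S_j$ write $\xi=(\alpha_j(\omega)\,\omega/a,\ \beta_j(\omega))$.

For $n=1$ we first fix the translation. In this case $\xi$ is the limit of the normal displacement $R\eta$. Translating $\mu$ by $(v,w)\in V\oplus W$ therefore adds to $\xi(x)$ the projection of $(v,w)$ onto $\mathcal N_x$. This adds $a(1-a^2)\langle v,\omega\rangle$ to the degree one part of $\alpha_1$, and $w-\langle w,c_1\rangle c_1$ to the mean of $\beta_1$. Since $a<1$ and $|c_1|<1$, we can choose $(v,w)$ so that both become zero.

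*Reduction to one variable.* Fix a real spherical harmonic $H$ of degree $\ell$. From now on $\alpha_j$ and $\beta_j$ denote the coefficients $\int\alpha_jH\,d\omega$ and $\int\beta_jH\,d\omega$. The function $H\mathbb{1}_{S_j}$ is the restriction of a polynomial to $\Omega$, because the centers are distinct. Put

$$\rho_j=N\rho(H\mathbb{1}_{S_j}),\qquad b_{ij}=\langle c_i,\beta_j\rangle .$$

Since $\xi(x)\perp x$, we have $b_{jj}=-\alpha_j$. By (9) it suffices to show that all $\alpha_j$, $\rho_j$ and $b_{ij}$ vanish, for every $H$.

Multiply (10) by $H(\omega)$ and integrate over $x\in S_i$. By the Funk–Hecke formula,

$$k\int t^{k-1}B_i+\int t^kC_i+G_n(k)\int t^{k+n-1}A_i=0, \tag{16}$$

where on $I_{\nu_{ij}}$ we now set

$$A_i=\alpha_iu+b_{ji},\qquad B_i=(\alpha_ju+b_{ij})P_\ell(u),\qquad C_i=\rho_jP_\ell(u).$$

By partial fractions, $G_n(k)-k$ is a linear combination of $1$ and the functions $(k+l)^{-1}$, $1\le l<n$. Furthermore

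$$\frac1{k+l}\int t^{k+n-1}A_i\,dt=\int t^k\Big(t^{l-1}\int_t^{\mathrm{sign}\,t}\tau^{n-1-l}A_i(\tau)\,d\tau\Big)dt,$$

and the function in parentheses is bounded. So (12) applies to (16), and

$$B_i+t^nA_i\ \text{ is continuous.} \tag{17}$$

*The endpoint $t=1$.* Let $k\to\infty$ in (16). The endpoint $1$ contributes an asymptotic series in $\delta=1/(k+1)$. The endpoint $-1$ contributes $(-1)^k$ times such a series, and the rest is exponentially small. So each of the two series vanishes.

Near $t=1$ we have $A_i=N\alpha_i(t-1)$ and $B_i=A_iP_\ell(u)$. With $\theta=NP_\ell'(1)$, the three terms of (16) contribute

$$N\alpha_i(-\delta+2\theta\delta^2),\qquad\rho_i(\delta-\theta\delta^2),\qquad N\alpha_i\Big(-\delta+\frac{n(n-1)}2\delta^2\Big),$$

up to $O(\delta^3)$. Hence

$$\rho_i=2N\alpha_i,\qquad n(n-1)\alpha_i=0 .$$

For $n\ge2$, all $\alpha_i$ and $\rho_i$ therefore vanish.

*The same conclusion for $n=1$.* Here $G_1(k)=k+2$, and (12) gives $B_i'-C_i=A_i-tA_i'$ inside each interval. By (7) this reads

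$$N\frac{d}{du}\big[(\alpha_ju+b_{ij})P_\ell(u)\big]-2N\alpha_jP_\ell(u)=b_{ji}-N\kappa_{ij}\alpha_i . \tag{18}$$

If $\ell\ge2$, the coefficient of $u^\ell$ gives $(\ell-1)\alpha_j=0$.

If $\ell=0$, our translation gives $\beta_1=0$, so $\alpha_1=0$ and $b_{j1}=0$. Then (18) with $i=1$ gives $\alpha_j=0$.

If $\ell=1$, then (18) reads $Nb_{ij}=b_{ji}-N\kappa_{ij}\alpha_i$, and our translation gives $\alpha_1=0$. The equations for the pairs $(1,j)$ and $(j,1)$ yield

$$b_{j1}=Nb_{1j},\qquad b_{1j}=-\frac{N\kappa_{1j}}{N^2-1}\,\alpha_j .$$

At the upper endpoint $t=\kappa_{1j}+1/N$ of $I_{\nu_{1j}}$, the function $B_1+tA_1$ therefore has the value

$$\alpha_j+b_{1j}+t\,b_{j1}=\frac{N^2(1-t^2)}{N^2-1}\,\alpha_j .$$

This function vanishes on $I_0$. If it vanishes on $I_{\nu-1}$, then (17) forces $\alpha_j=0$ for the index $j$ with $\nu_{1j}=\nu$, and so it vanishes on $I_\nu$ as well. By induction all $\alpha_j$ vanish.

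*The coefficients $b_{ij}$.* For every $n$ we now have $A_i=b_{ji}$ and $B_i=b_{ij}P_\ell(u)$ on $I_{\nu_{ij}}$, and $b_{ii}=0$. Let $1\le\nu<N$, and suppose that $b_{ij}=0$ whenever $\nu_{ij}=\nu-1$. For a pair with $\nu_{ij}=\nu$, apply (17) at $t_\nu$, once for $i$ and once for $j$:

$$b_{ij}+t_\nu^n\,b_{ji}=0,\qquad b_{ji}+t_\nu^n\,b_{ij}=0 .$$

Since $|t_\nu|<1$, both coefficients vanish. Induction on $\nu$ completes the proof. □

### 3.5. Last Step: Proof of Theorem 2

Sufficiency is contained in Proposition 3, and the case $N=1$ has been treated. Let $N\ge2$.

By Proposition 6 we can translate within $E$ so that $T_1=0$. Then $T_2=0$ as well. By Proposition 5 we can translate within $E^\perp$ so that $\zeta=0$ almost everywhere for $\Pi$. This second translation does not change the $T_n$.

Since $L_q(x,x)=4\pi/(2q+1)$, equation (11) with $n=2$ now becomes

$$L_q\Big(x,\ \eta-\frac{|z''|^2}{2R^2}\,x\Big)=O(R^{-3}).$$

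As $\eta\perp x$, Lemma 3 gives $|z''|^2=O(1/|z|)$ on $M$. So the polynomial $|z''|^8$ is $\mu$-integrable. By Lemma 2 it vanishes on $M$, that is, $M\subset E$.

Proposition 6 now gives $T_n=0$ for all $n\ge1$, by induction. By Proposition 2 and (5), every nonzero $z\in M$ satisfies $z/|z|\in\Omega$. Thus $M\subset K$.

The measures $\mu$ and $\lambda$ therefore agree on all balls centered in $M$. By differentiation of measures, $\mu$ is the restriction of $\lambda$ to $M$. Equality on large balls gives $\lambda(K\setminus M)=0$. Hence $\mu=\lambda$. □

## 4. Examples and Consequences

### 4.1. The list of cones

The set $Y=\{0\}$ gives the 3-plane, and $Y=\{\pm1\}$ gives the light cone. These are the only distance symmetric sets on a line, so for $d=4$ we recover the result of Kowalski and Preiss. The $2^k$ points $(\pm1,\pm\sqrt2,\dots,\pm2^{(k-1)/2})$ give Nimer's examples in $\mathbb{R}^{k+3}$.

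In general, $Y$ is determined up to congruence by $(\nu_{ij})$. The matrices which occur are exactly the Latin squares on $\{0,\dots,N-1\}$ that are matrices of squared distances of points in $\mathbb{R}^{d-3}$.

**Corollary 1** *For each $d$ there are finitely many 3-uniform measures in $\mathbb{R}^d$, up to rigid motions and a constant factor.*

**Proof:** It suffices to bound $N$. For $x\in\Omega$, the set $\sqrt N(\Omega-x)$ contains a unit 2-sphere through the origin. Its area measure gives mass $\pi r^2$ to balls centered on it, for $r\le2\sqrt N$. If $N$ were unbounded, a subsequence would converge to a 2-uniform measure whose support contains a sphere. This contradicts Theorem 1(b). □

### 4.2. Submanifolds

**Corollary 2** *Let the support $M$ of a nonzero Radon measure $\mu$ on $\mathbb{R}^d$ be a three-dimensional topological manifold. Suppose that $\mu(B(x,r))=c(x)r^3$ for all $x\in M$ and all $r>0$. Then $M$ is a 3-plane and $\mu$ has constant density.*

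**Proof:** The function $c$ is constant, so Theorem 2 applies. For $N\ge2$, removing the vertex disconnects $K_Y$, which is impossible in a connected 3-manifold. □

### 4.3. Approximate scaling

A probability distribution can satisfy (1) only over a bounded range of radii. The classification describes it in the middle of that range.

**Corollary 3** *For all $d$ and $\epsilon>0$ there is $\delta>0$ with the following property. Let $P$ be a probability measure on $\mathbb{R}^d$ with support $S$, let $x_0\in S$, and let $c,h>0$. Suppose that*

$$\Big|\frac{P(B(x,r))}{c\,r^3}-1\Big|\le\delta\qquad\text{for all }x\in S\cap B(x_0,h/\delta),\quad\delta h\le r\le h/\delta .$$

*Then there is a congruent copy $K$ of one of the finitely many sets $K_Y$ such that $S\cap B(x_0,h)$ lies within distance $\epsilon h$ of $K$, and $K\cap B(x_0,h)$ lies within distance $\epsilon h$ of $S$.*

**Proof:** Take counterexamples with $\delta\to0$. Translate, dilate and multiply them by constants so that $x_0=0$, $h=1$ and $c=4\pi/3$. A subsequence converges vaguely to a measure satisfying Assumption 1. By the lower bound on the mass of balls, the supports converge locally as well. Theorem 2 gives a contradiction. □

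## 5. Discussion

We have classified the measures which obey the cubic scaling law at every point of their support and at every radius. In any codimension such a measure is flat or is a cone with a single singular point. In particular none of these cones can be smoothed while keeping the law exact, even with additional dimensions and a variable density.

The use of all radii is essential. The cylinder $S^2\times\mathbb{R}$ satisfies the law exactly for $r\le2$. Our result also concerns the law at each point, and says nothing about measures for which only its average, the correlation integral, is a power. The constant $\delta$ in Corollary 3 comes from compactness and is not explicit.

Whether every $m$-uniform measure is a cone for $m\ge4$ is not decided here. The expansion at infinity exists in every dimension. Our solution of the resulting equations, however, uses that the cross-section of the limit cone is a surface, where the first curvature correction is a sum of squares.
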